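# Attention-based projection pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention layer trained to reconstruct unlabeled tokens can learn the centroids of an isotropic Gaussian mixture. In that model the centroids span the principal subspace, so it is unclear whether the layer detects clusters or only variance. We study mixtures with an unknown anisotropic covariance, where the two differ, and show that the answer depends on the context length $L$ and the dimension $d$. For $L\gg\sqrt d$, training performs principal component analysis. For $1\ll L\ll\sqrt d$, the same layer with the same loss minimizes multivariate kurtosis. In this regime, for broad classes of mixtures and under a nondegeneracy condition on the covariance, gradient descent from almost every initialization finds Fisher's discriminant subspace, and the learned keys asymptotically attain the Bayes error. In a model where variance and clusters are orthogonal, we compute the exact context length at which global minimizers jump from Bayes-optimal to uninformative. The effect comes from tokens attending to themselves, and it disappears when the diagonal of the attention matrix is masked.

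## 1 Introduction

Attention layers (Vaswani et al., 2017) are often trained without labels, and simplified models have begun to explain what they learn in this setting. Maulen-Soto et al. (2025) consider two linear heads trained to reconstruct tokens from an isotropic Gaussian mixture with orthonormal centroids. They prove that the heads converge to the centroids when initialized on a manifold that depends on these centroids. Maulen-Soto and Boyer (2026) show that, on Gaussian tokens, the same objective performs principal component analysis (PCA), with finite as well as infinite prompts. Gabet et al. (2026) treat mixtures with a general covariance and infinite prompts, and learn the discriminant direction from labeled data.

These results suggest that attention-based clustering might just be PCA. Indeed, orthonormal centroids span the leading eigenspace of an isotropic mixture, and the risk of a linear layer with an infinite prompt depends only on second moments. However, the exact finite-length risk computed by Maulen-Soto et al. (2025) contains terms of order $d/L$ and $d/L^2$, which dominate in high dimension. This leads to our question: *when the directions that separate the clusters are not those of largest variance, which ones do the heads learn?*

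The answer involves projection pursuit. Directions of small kurtosis are classically used to separate clusters (Peña and Prieto, 2001; Hou and Wentzell, 2011), and they also underlie the constant modulus algorithm (Godard, 1980). Their optimization is delicate for Gaussian components. The landscape theorem of Wang et al. (2020), for two balanced clusters, excludes Gaussian noise because of degenerate saddles, and Davis et al. (2021) exhibit uninformative critical points that are not strict saddles. The discriminant subspace can also be found by dedicated affine-invariant methods (Brubaker and Vempala, 2008; Tyler et al., 2009), or by contrastive learning when augmentations carry cluster information (Bansal et al., 2024). Nonlinear autoencoders can likewise detect structure that PCA misses (Conde Mendes et al., 2026). To our knowledge, no such behavior has been established for attention trained by reconstruction.

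**Contributions.** We show that the reconstruction risk reduces to a PCA objective plus Mardia's multivariate kurtosis, the latter with a weight of order $d/L^2$. Our main result is that, for short contexts, every second-order critical point captures the discriminant subspace up to an error $O(L^2/d)$. It covers all balanced two-component mixtures, all invertible linear images of the orthonormal $K$-component model, and a further open class of mixtures. It requires the leading variance directions to be coupled to the clusters, however weakly, and we show that such a condition cannot be dropped. Gradient descent then succeeds from almost every initialization, without labels, regularization or whitening. Conversely, we prove that long contexts yield PCA, and that masking the diagonal yields PCA at every context length. Finally, we identify a sharp transition at an explicit length of order $\sqrt d$.

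**Organization.** Section 2 presents the model. Section 3 analyzes the risk and the training dynamics. Section 4 evaluates the trained layer, and Section 5 locates the critical context length. Proofs are gathered in the appendices.

## 2 A starter on attention layers and anisotropic mixtures

**Data distribution.** The tokens $X_1,\dots,X_L\in\mathbb R^d$ are i.i.d. copies of
$$X\sim\sum_{j=1}^K\pi_j\,\mathcal N(\mu_j^\star,\Gamma),\qquad \Gamma\succ0,$$
with latent label $Z$. Set $\Sigma=\mathbb E[XX^\top]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\tau=\operatorname{tr}\Sigma$. After rescaling, $\chi^{-1}I\preceq\Sigma\preceq I$ for some $\chi\geq1$, so that $d/\chi\le\tau\le d$.

For the analysis only, we whiten the tokens:
$$Y=\Sigma^{-1/2}X=z+(I-B)^{1/2}\varepsilon,\qquad z_j=\Sigma^{-1/2}\mu_j^\star,\quad z=z_Z,\quad B=\mathbb E[zz^\top]\prec I,$$
where $\varepsilon\sim\mathcal N(0,I)$ is independent of $Z$. The *discriminant subspace* is $V=\operatorname{span}(z_1,\dots,z_K)$. We denote its dimension by $k\ge1$ and its orthogonal projector by $\Pi$. Observing $\Pi Y$ amounts to observing Fisher's scores $\langle\Gamma^{-1}\mu_j^\star,X\rangle$, which are sufficient for $Z$.

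The *shape* of the mixture is the family $(\pi_j,z_j)_j$ up to isometry. It is unchanged by invertible linear maps of the tokens and by appending independent centered Gaussian coordinates. Any shape can be combined with any $\Sigma$.

**Attention-based predictors.** We use $H$ linear heads with tied rank-one keys and queries and identity values. For $W=(w_1|\cdots|w_H)\in\mathbb R^{d\times H}$,
$$T^W(\mathbb X)_\ell=\frac1L\sum_{\ell'=1}^L\big(X_\ell^\top WW^\top X_{\ell'}\big)X_{\ell'}.$$
A head of Maulen-Soto et al. (2025), with unit parameter $\mu$ and temperature $\lambda$, corresponds to $w=\sqrt{2\lambda}\,\mu$. We leave the norms free, so each head learns its temperature.

The layer depends on $W$ only through $WW^\top$. We therefore study
$$A=\Sigma^{1/2}WW^\top\Sigma^{1/2},\qquad P=\text{the orthogonal projector onto }\operatorname{ran}A,\qquad P^\perp=I-P.$$
The keys $W^\top X$ carry the same information as $PY$.

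**Loss and iterates.** We minimize $\mathcal R(W)=\mathbb E|X_1-T^W(\mathbb X)_1|^2$ by
$$W^{t+1}=W^t-\gamma\nabla\mathcal R(W^t).\tag{GD}$$
A *second-order critical point* satisfies $\nabla\mathcal R=0$ and $\nabla^2\mathcal R\succeq0$.

**Conventions.** We assume $d\ge H+k$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the shape, $H$ and $\chi$. In particular, they do not depend on $d$ or $L$.

## 3 Training dynamics: Short contexts reveal the discriminant subspace

### 3.1 Theoretical analysis

**Preliminary computations.** For symmetric matrices $M,M'$, define
$$f(M,M')=2\operatorname{tr}(BMBM')-\operatorname{Cov}(z^\top Mz,\,z^\top M'z).\tag{1}$$
For a projector of rank $H$, one has $\mathbb E|PY|^4=H(H+2)-f(P,P)$. Maximizing $f(P,P)$ thus minimizes the uncentered multivariate kurtosis (Mardia, 1970) of the keys.

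**Proposition 3.1.** *Let $\alpha=\tau/L^2$ and $\Psi(A)=(L+1)\operatorname{tr}A^2+(\operatorname{tr}A)^2-2L\operatorname{tr}A$. Then*
$$\mathcal R(W)=\tau+\alpha\Psi(A)-\alpha f(A,A)+\operatorname{tr}\big((A^2-2A)\Sigma\big)+\frac{\mathcal E_1(A)+\mathcal E_2(A,A)}L,\tag{2}$$
*where $\mathcal E_1$ is linear, $\mathcal E_2$ is bilinear, $|\mathcal E_1(M)|\le C\|M\|_*$ and $|\mathcal E_2(M,M')|\le C\|M\|_*\|M'\|_*$.*

The kurtosis has an intuitive origin. In high dimension, the noise vectors of different tokens are nearly orthogonal, so a token can reconstruct its own noise only through its self-attention score $|W^\top X_\ell|^2$. The squared loss penalizes fluctuations of this score, and these are small when the keys concentrate near centroids of equal norm.

**Optimality conditions.** Training first whitens the keys, in the sense that $A$ is close to a projector. What remains is the choice of a subspace, governed by
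$$\Phi(P)=\operatorname{tr}(P\Sigma)+\alpha f(P,P).$$

**Proposition 3.2.** *For $L\ge C$, every second-order critical point satisfies $\operatorname{rank}A=H$ and $\|A-P\|\le C/L$. Global minimizers exist and satisfy*
$$\Phi(P)\ge\max_{P'}\Phi(P')-C(1+\alpha)/L,\tag{3}$$
*where $P'$ ranges over projectors of rank $H$.*

**Convergence analysis.** We call a shape *admissible* in any of the following cases.

- **(a)** $K=2$ and $\pi_1=\pi_2=1/2$, with arbitrary centroids.
- **(b)** $|z|$ is constant and $B=\rho\Pi$ for some $\rho\in(0,1)$.
- **(c)** For some $c>0$, $f(M,\Pi-M)\ge c\operatorname{tr}M\operatorname{tr}(\Pi-M)$ whenever $0\preceq M\preceq\Pi$.

Case (b) contains every invertible linear image of $\frac1K\sum_j\mathcal N(\mu_j^\star,\sigma^2I)$ with orthonormal centroids, for which $\rho=1/(1+K\sigma^2)$. Case (c) is stable under small perturbations of the shape within $V$. It contains the centered two-component mixtures with $\pi_1\pi_2>1/6$, and Appendix A.6 gives examples with more components.

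Kurtosis is flat to third order at a head orthogonal to $V$, so the variance term must move such a head. To quantify this, let $\Lambda_m(F)$ be the sum of the $m$ largest eigenvalues of the compression of $\Sigma$ to a subspace $F$. Call a subspace $S\subsetneq V$, with projector $\Pi_S$, *neutral* if $f(\Pi_S,\Pi-\Pi_S)=0$. The subspace $\{0\}$ is always neutral. For $H\ge k$, set
$$\Delta=\min_{S\text{ neutral}}\ \min_{h\in V\cap S^\perp,\ |h|=1}\Big[\Lambda_{H-\dim S}(V^\perp\oplus\mathbb Rh)-\Lambda_{H-\dim S}(V^\perp)\Big]\ \ge0.$$
Thus $\Delta>0$ means that heads lying in pure noise could gain some variance by using any discriminant direction that is still missing.

**Theorem 3.3.** *Assume that the shape is admissible, $H\ge k$ and $\Delta\ge\Delta_0>0$. There exists $C_0$, depending only on the shape, $H$, $\chi$ and $\Delta_0$, such that if*
$$C_0\le L\le\sqrt d/C_0,$$
*then every second-order critical point of $\mathcal R$ satisfies*
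$$\|P^\perp\Pi\|\le C\,L^2/d.$$
*Moreover, for every bounded set of initializations there is $\bar\gamma>0$ such that, for each $0<\gamma<\bar\gamma$, (GD) converges to such a point from almost every initialization in that set.*

The final error does not depend on $\Delta_0$. The principal components may classify barely better than chance, and the heads still converge to a subspace that nearly contains $V$.

### 3.2 Scope and generalizations

**The coupling condition.** The next result describes when $\Delta$ is positive, and what can happen otherwise.

**Proposition 3.4.** *Let the shape be admissible and $H\ge k$.*

1. *One has $\Delta\ge\lambda_k-\Lambda_1(V^\perp)$.*
2. *For Lebesgue-almost every $\Sigma$, $\Delta>0$ in cases (a) and (c), and in case (b) when $k\le3$ or $H\ge2k-1$.*
3. *Let $H=k=1$ and $g=\lambda_1-\lambda_2>0$, and let $x$ be the leading unit eigenvector of $\Sigma$. Then $\Delta\ge g|\Pi x|^2$. If $\Pi x=0$ and $L\ge C/g$, then $\mathcal R$ has a strict local minimum with $P\Pi=0$, whatever the dimension.*

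The first point covers the isotropic orthonormal model for every $K$ and $H\ge K$. For the second, note that appending Gaussian coordinates of variance $\lambda_d$ leaves the shape, $\chi$ and $\Delta$ unchanged. Theorem 3.3 therefore applies uniformly along such spiked models as $d\to\infty$. The third point gives an exact dichotomy for one head.

**More general mixtures.** For global minimizers, neither admissibility nor coupling is needed.

**Proposition 3.5.** *Let $H\ge k$ and $L\ge C$. If $B^2-\operatorname{Cov}(|z|^2,zz^\top)$ is positive definite on $V$, every global minimizer satisfies*
$$\|P^\perp\Pi\|_F^2\le C(L^2/d+1/L).$$
*This condition holds whenever $|z|$ is constant. It also holds for every balanced mixture whose Gram matrix $(\mu_i^{\star\top}\Gamma^{-1}\mu_j^\star)_{i,j}$ has smallest eigenvalue larger than $K(K-1)$.*

*In contrast, for a centered two-component mixture with $\pi_1\pi_2<1/6$, every global minimizer satisfies $\|P\Pi\|^4\le C(L^2/d+1/L)$.*

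In the last case, short contexts make the heads avoid the rare cluster, even if PCA finds it. The value $1/6$ is the classical threshold of Peña and Prieto (2001).

**Finite samples.** The analysis extends to empirical training, with a polynomial sample size that we have not optimized.

**Proposition 3.6.** *With probability at least $1-Cd^6L^2/n$, Propositions 3.2, 3.5 and 5.1 and Theorems 3.3 and 5.2 also hold for the empirical risk over $n$ independent sequences.*

## 4 Attention keys as approximately sufficient statistics

We now compare the trained layer with supervised benchmarks. Let $\operatorname{err}(W)$ be the smallest error probability of a rule predicting $Z$ from the keys $W^\top X$. Let $\operatorname{err}^\star$ be the Bayes error based on $X$.

**Proposition 4.1.** *For every $W$,*
$$1-\max_j\pi_j-C\|P\Pi\|\ \le\ \operatorname{err}(W)\ \le\ \operatorname{err}^\star+C\|P^\perp\Pi\|^2.$$

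Under Theorem 3.3, the excess error is therefore $O(L^4/d^2)$.

When $H=k$, the whole layer is identified, since $A=\Pi+O(1/L+L^2/d)$. The limiting scores $Y_\ell^\top\Pi Y_{\ell'}$ are invariant under invertible linear maps of the tokens. Suppose for instance that $X=E\tilde X$, where $\tilde X$ follows the model of Maulen-Soto et al. (2025), with centroids $\tilde\mu_0,\tilde\mu_1$, and $E$ is an unknown invertible embedding. Then
$$Y_\ell^\top\Pi Y_{\ell'}=\frac{2}{1+2\sigma^2}\,\tilde X_\ell^\top\big(\tilde\mu_0\tilde\mu_0^{\top}+\tilde\mu_1\tilde\mu_1^{\top}\big)\tilde X_{\ell'}.$$
These are the scores of their oracle layer at its asymptotically unbiased temperature. Under Theorem 3.3, training recovers them without knowing the centroids, the noise level or the embedding.

## 5 The critical context length

**Long contexts.** The order $\sqrt d$ in Theorem 3.3 cannot be improved in general.

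**Proposition 5.1.** *For any shape and $L\ge C$, every second-order critical point satisfies*
$$\operatorname{tr}(P\Sigma)\ge\lambda_1+\dots+\lambda_H-C(d/L^2+1/L).$$

For $L\gg\sqrt d$, the heads thus solve the PCA problem, wherever the clusters are.

**A sharp transition.** When the leading variance directions are pure noise, the competition between the two terms of $\Phi$ can be resolved exactly.

**Theorem 5.2.** *Consider a shape of type (b) and $H\ge k$. Assume that $\Sigma\Pi=s\Pi$ with $s<1$, and that $1$ is an eigenvalue of $\Sigma$ of multiplicity at least $H$. Set*
$$L_c=\rho\sqrt{\frac{2\tau}{1-s}}.$$
*For $\delta\in(0,1)$ and $L\ge C$, every global minimizer satisfies*
$$\|P^\perp\Pi\|_F^2\le\frac{C}{\delta(1-s)L}\quad\text{if }L\le(1-\delta)L_c,\qquad\quad\|P\Pi\|_F^2\le\frac{C}{\delta(1-s)L}\quad\text{if }L\ge(1+\delta)L_c.$$

By Proposition 4.1, the error of the optimal layer asymptotically jumps at $L_c$ from the Bayes error to that of a constant guess. Here $\Delta=0$, so the statement concerns global minimizers only.

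As an example, take the orthonormal model and raise the noise variance to $\omega^2>\sigma^2+1/K$ in $H$ directions orthogonal to the centroids. As $d\to\infty$,
$$L_c\sim\frac{\sigma}{1+K\sigma^2}\sqrt{\frac{2d}{\omega^2-\sigma^2-1/K}}.$$

**Masking the diagonal.** Finally, consider the layer in which the term $\ell'=\ell$ is removed.

**Proposition 5.3.** *For any shape, $d\ge C$ and every $L\ge2$, each global minimizer of the masked risk has rank $H$ and satisfies $\operatorname{tr}(P\Sigma)\ge\lambda_1+\dots+\lambda_H-C/d$.*

The departure from PCA is thus due to a single entry in each row of the attention matrix.

## 6 Conclusion

Linear attention trained by reconstruction can find clusters that PCA misses. It does so through its self-attention scores, which turn the loss into a projection pursuit criterion when the context is shorter than order $\sqrt d$. Lengthening the context can destroy this ability abruptly.

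Our results describe what this layer learns, and make no claim of efficiency against dedicated clustering algorithms. The constant $C_0$ comes from a compactness argument, and we give no convergence rate. We also do not know whether Theorem 3.3 extends to almost every spiked covariance in case (b) with $4\le k\le H<2k-1$. Softmax heads remain to be studied.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1 (expression of the risk)

Write $q_M=Y^\top MY$. Multiplying $Y$ by an independent random sign does not change $q_M$. The resulting vector is centered, has identity covariance, and has the same fourth cumulant as $\pm z$, whose covariance is $B$. By (1), the contraction of this cumulant with $M\otimes M'$ is $-f(M,M')$. Therefore
$$\mathbb E[q_Mq_{M'}]=\operatorname{tr}M\operatorname{tr}M'+2\operatorname{tr}(MM')-f(M,M').\tag{4}$$
The symmetry of the cumulant tensor also gives
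$$f(uv^\top+vu^\top,\,uv^\top+vu^\top)=4f(uu^\top,vv^\top).\tag{5}$$

The residual equals $(1-Y_1^\top AY_1/L)X_1-\frac1L\sum_{\ell\ge2}(Y_1^\top AY_\ell)X_\ell$, and $|X|^2=q_\Sigma$. By independence of the tokens,
$$\begin{aligned}\mathcal R={}&\tau-\tfrac2L\mathbb E[q_Aq_\Sigma]+\tfrac1{L^2}\mathbb E[q_A^2q_\Sigma]-\tfrac{2(L-1)}L\operatorname{tr}(A\Sigma)+\tfrac{2(L-1)}{L^2}\mathbb E[q_Aq_{A\Sigma}]\\&+\tfrac{L-1}{L^2}\mathbb E[q_{A^2}q_\Sigma]+\tfrac{(L-1)(L-2)}{L^2}\operatorname{tr}(A^2\Sigma).\end{aligned}$$
Decompose each $\mathbb E[\xi q_\Sigma]$ as $\tau\mathbb E\xi+\operatorname{Cov}(\xi,q_\Sigma)$. By (4), the terms $\tau\mathbb E\xi$ contribute $\alpha\Psi(A)-\alpha f(A,A)$. This gives (2), where $\mathcal E_1+\mathcal E_2$ is a combination, with bounded coefficients, of the three covariances and of $\operatorname{tr}(A\Sigma)$, $\operatorname{tr}(A^2\Sigma)$ and $\mathbb E[q_Aq_{A\Sigma}]$.

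It suffices to bound the associated linear and bilinear forms at $uu^\top$ and $vv^\top$, for unit vectors $u,v$. The last three are bounded because $\|\Sigma\|\le1$ and the one-dimensional marginals of $Y$ have bounded moments.

For the covariances, let $\Pi_0$ project onto $V+\operatorname{span}(u,v)$. The vector $(I-\Pi_0)Y$ is centered and independent of $\Pi_0Y$, and $\xi$ is a polynomial in $\Pi_0Y$. Hence $\operatorname{Cov}(\xi,q_\Sigma)=\operatorname{Cov}(\xi,q_{\Pi_0\Sigma\Pi_0})$. This is bounded, since $\Pi_0$ has rank at most $k+2$. ∎

### A.2 Proof of Proposition 3.2 (optimality conditions)

Let $\mathcal F(A)$ be the right-hand side of (2), and write $A=UU^\top$ with $U=\Sigma^{1/2}W$. Define the symmetric matrix $N(M)$ by $\operatorname{tr}(N(M)M')=f(M,M')$. Then $N(M)=\Pi N(M)\Pi$ and $\|N(M)\|\le C\|\Pi M\Pi\|$. We abbreviate $N=N(A)$.

Since $A$ has rank at most $H$, we have in operator norm
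$$G:=\nabla\mathcal F(A)=2\alpha\big[(L+1)A+(\operatorname{tr}A-L)I-N\big]+A\Sigma+\Sigma A-2\Sigma+O\Big(\frac{1+\|A\|}L\Big).$$
For a unit eigenvector $x$ of $A$ with eigenvalue $a$, this yields
$$x^\top Gx=2(\alpha L+x^\top\Sigma x)\Big[a-1+O\Big(\frac{1+\|A\|}L\Big)\Big].\tag{6}$$

At a critical point $GU=0$, so (6) vanishes whenever $a>0$. Taking $a=\|A\|$ gives $\|A\|\le2$ for large $L$. Every positive eigenvalue is then $1+O(1/L)$.

Suppose that $\operatorname{rank}U<H$, and choose unit vectors $v\in\ker U$ and $x\in\ker A$. The perturbation $U+txv^\top$ changes $A$ into $A+t^2xx^\top$. Second-order criticality forces $x^\top Gx\ge0$, which contradicts (6) with $a=0$.

On positive semidefinite matrices of rank at most $H$, the quadratic part of $\mathcal F$ is at least $(\alpha L+\chi^{-1})(1-C/L)\|A\|_F^2$. Thus $\mathcal R$ is coercive and has a minimizer. At a minimizer, for every orthogonal matrix $R$,
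$$\mathcal F(RAR^\top)=\tau+\alpha\Psi(A)-\Phi(RPR^\top)+O((1+\alpha)/L).$$
Comparison with $R=I$ proves (3). ∎

### A.3 Preliminary lemmas

In this subsection and the next, $W$ is a second-order critical point and $L\ge C$. The equation $GP=0$ gives
$$(L+1)A=(L-\operatorname{tr}A)P+NP+O(1/\alpha),\qquad\text{hence}\qquad\|P^\perp NP\|\le C/\alpha.\tag{7}$$

**Lemma A.1.** *Let $x\in\operatorname{ran}P$ be a unit vector, $\tilde x=Ax$ and $y\in\ker P$. Set*
$$M_x=2\alpha(x^\top Ax)N+4\alpha N(\tilde x\tilde x^\top).$$
*Then*
$$|y^\top\Sigma x+2\alpha\,y^\top N\tilde x|\le C|y|/L,\tag{8}$$
$$y^\top(\Sigma+M_x)y\le\big(x^\top\Sigma x+2\alpha\,x^\top N\tilde x+C/L\big)|y|^2.\tag{9}$$

*Proof.* Take $|y|=1$ and $\Omega=yx^\top-xy^\top$. Let $A_t$ and $P_t$ be the conjugates of $A$ and $P$ by $e^{t\Omega}$. The term $\Psi(A_t)$ is constant, and $A_t^2-2A_t=-P_t+(A_t-P_t)^2$. Hence
$$\mathcal F(A_t)=\text{const}-\operatorname{tr}(P_t\Sigma)-\alpha f(A_t,A_t)+r(t),\qquad |r'(0)|+|r''(0)|\le C/L.$$
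At $t=0$ we have $\dot A=y\tilde x^\top+\tilde xy^\top$ and $\ddot A=2(x^\top Ax)yy^\top-x\tilde x^\top-\tilde xx^\top$. The same formulas hold with $P$ in place of $A$. Using (5), at $t=0$,
$$\tfrac12\tfrac{d}{dt}\mathcal F(A_t)=-y^\top\Sigma x-2\alpha\,y^\top N\tilde x+O(1/L),$$
$$\tfrac12\tfrac{d^2}{dt^2}\mathcal F(A_t)=x^\top\Sigma x+2\alpha\,x^\top N\tilde x-y^\top(\Sigma+M_x)y+O(1/L).\tag{10}$$
The first derivative vanishes and the second is nonnegative. ∎

**Lemma A.2.** *Let $F_0\subset F$ be subspaces, where $F_0$ has dimension $m$ and projector $P_0$, and let $a,b\ge0$. Suppose that $|y^\top\Sigma x|\le a$ and $y^\top\Sigma y\le x^\top\Sigma x+b$ for all unit vectors $x\in F_0$ and $y\in F\cap F_0^\perp$. Then $\Lambda_m(F)\le\operatorname{tr}(P_0\Sigma)+m(a+b)$.*

*Proof.* By the principal angle decomposition, any $m$-dimensional subspace of $F$ has an orthonormal basis $x_i'=x_i\cos\phi_i+y_i\sin\phi_i$. Here $(x_i)$ is an orthonormal basis of $F_0$, and the $y_i\in F\cap F_0^\perp$ are unit vectors. Then $x_i'^\top\Sigma x_i'\le x_i^\top\Sigma x_i+a+b$, and we sum over $i$. ∎

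Admissibility enters the proof of Theorem 3.3 only through the next lemma. Set
$$Q=\Pi P\Pi,\qquad e=\operatorname{tr}(Q-Q^2)=\|P^\perp\Pi P\|_F^2,\qquad\theta=f(A,P^\perp)=\operatorname{tr}(NP^\perp).$$

**Lemma A.3.** *For an admissible shape:*

1. $f(Q,\Pi-Q)\ge ce$.
2. $\theta\ge\frac12f(Q,\Pi-Q)-C/\alpha^2$.
3. *If $S$ is neutral and $\Pi'=\Pi-\Pi_S$, then $N(\Pi_S)\Pi'=0$ and $N(\Pi')\succeq0$.*

*Proof.* We repeatedly use $(1-C/L)P\preceq A\preceq(1+C/L)P$.

*Case (a).* With $v_\pm=(z_1\pm z_2)/2$, formula (1) becomes
$$f(M,M')=2\sum_{v\in\{v_+,v_-\}}(v^\top Mv)(v^\top M'v).$$
This form is nonnegative on positive semidefinite pairs, which gives point 2 and $N(\Pi')\succeq0$. Since $(v^\top Qv)^2\le|v|^2v^\top Q^2v$ and the $v_\pm$ span $V$,
$$f(Q,\Pi-Q)\ge2\sum_v|v|^2\,v^\top(Q-Q^2)v\ge ce.$$
If $S$ is neutral, each $v_\pm$ lies in $S$ or in $S^\perp$. Hence $N(\Pi_S)\Pi'=0$.

*Case (c).* Point 1 follows from $\operatorname{tr}Q\operatorname{tr}(\Pi-Q)\ge e$. Point 2 follows from
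$$|f(A-P,P^\perp)|\le(C/L)\operatorname{tr}Q\operatorname{tr}(\Pi-Q).$$
The only neutral subspace is $\{0\}$. Taking $M=thh^\top$ in (c) and letting $t\downarrow0$ gives $N(\Pi)\succeq0$.

*Case (b).* Introduce the seminorm $|M|_z=\operatorname{Var}(z^\top Mz)^{1/2}\le C\|M\|$, and set $p=|P|_z$. Since $|z|$ is constant, $f(Q,\Pi-Q)=2\rho^2e+p^2$, which proves point 1. Likewise, $S$ is neutral if and only if $|\Pi_Sz|$ is constant. In that case $N(\Pi_S)=2\rho^2\Pi_S$ and $N(\Pi')=2\rho^2\Pi'$, which proves point 3.

For point 2, write $N=2\rho^2\Pi A\Pi-\operatorname{Cov}(z^\top Az,zz^\top)$. The last matrix has norm at most $C|A|_z$. Therefore
$$|N|_z\le C|A|_z,\qquad\|P^\perp NP^\perp\|\le C(e+|A|_z).$$
By (7),
$$(L+1)(A-P)=-(1+\operatorname{tr}A)P+N-P^\perp NP^\perp+O(1/\alpha).$$
Take seminorms, use $|A|_z\le p+|A-P|_z$, and absorb the last term. This gives $|A-P|_z\le\frac CL(p+e+1/\alpha)$. Consequently,
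$$\begin{aligned}\theta&=2\rho^2\operatorname{tr}(\Pi A\Pi P^\perp)+\operatorname{Cov}(z^\top Az,z^\top Pz)\\&\ge2\rho^2(1-C/L)e+p^2-\tfrac CL\,p\,(p+e+1/\alpha).\end{aligned}$$
Since $p\le C$ and $2p/\alpha\le p^2+\alpha^{-2}$, point 2 follows for large $L$. ∎

### A.4 Proof of Theorem 3.3

We may assume $\alpha\ge1$, since $\alpha\ge C_0^2/\chi$. Choose an orthonormal basis $h_1,\dots,h_k$ of $V$ with $Qh_i=c_i^2h_i$ and $c_i\in[0,1]$. Set $s_i=(1-c_i^2)^{1/2}$ and $n_i=h_i^\top Nh_i$. Then
$$e=\sum_ic_i^2s_i^2,\qquad\theta=\sum_is_i^2n_i.$$

If $s_i>0$, let $y_i=P^\perp h_i/s_i$. If $c_i>0$, let $x_i=Ph_i/c_i$. If $c_i=0$, let $x_i$ be a unit vector of $\operatorname{ran}P\cap V^\perp$, which exists because $\operatorname{rank}(\Pi P)<k\le H$. These are unit vectors with $\Pi x_i=c_ih_i$ and $\Pi y_i=s_ih_i$. The set
$$J=\{i:c_i^2<1/2\}$$
indexes the directions that the heads miss.

**Step 1: $Q$ is nearly a projector.** Let $s_i>0$. By (7),
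$$c_is_i|n_i|=|y_i^\top Nx_i|\le C/\alpha.\tag{11}$$
Apply (9) with $y=y_i$ and with $x$ such that $Ax$ is parallel to $x_i$. Since $|\Pi\tilde x|\le2c_i$, we obtain $s_i^2n_i\le C(c_i+1/\alpha)$. Use this bound when $c_i\le\alpha^{-1/2}$, and (11) otherwise. This gives $\theta\le C\alpha^{-1/2}$. By Lemma A.3,
$$ce\le f(Q,\Pi-Q)\le C\alpha^{-1/2}.\tag{12}$$

For $i\notin J$ we have $s_i^2\le2e$, so (11) gives $s_i^2|n_i|\le C\sqrt e/\alpha$. Lemma A.3 and Young's inequality then yield
$$\sum_{i\in J}s_i^2n_i\ge ce-C/\alpha^2.\tag{13}$$
If $J$ is empty, it follows that $\|P^\perp\Pi\|^2\le2e\le C/\alpha^2$, which is the announced bound.

It remains to prove that $J$ is empty for large $C_0$. Otherwise, there is a sequence of instances with the same shape, $H$, $\chi$ and $\Delta_0$, along which $L\to\infty$, $\alpha\to\infty$ and $J\neq\emptyset$. Choose coordinates in which $V=\mathbb R^k\times\{0\}$ and the $z_j$ are fixed. Along a subsequence, $J$ is constant and the $h_i$ and $c_i$ converge.

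By (12), $Q\to\Pi_S$ for a neutral subspace $S$. The limits of the $h_i$, $i\in J$, form an orthonormal basis of $V\cap S^\perp$. Define
$$F_0=\operatorname{ran}P\cap\{x_i:i\notin J\}^\perp,\qquad m=\dim F_0=H-\dim S\ge1.$$

**Step 2: the kurtosis term cannot stabilize all missed directions.** Set $\eta=\sqrt e+1/\alpha$. For a unit vector $x\in F_0$, the vector $\Pi x$ lies in the span of $(h_i)_{i\in J}$ and has norm at most $\sqrt{2e}$. Moreover $N\to N(\Pi_S)$, so $Nh_i\to0$ for $i\in J$ by Lemma A.3. Together with (7), this gives, uniformly over such $x$,
$$|Nx|=o(\eta),\qquad|\Pi Ax|\le C\eta.\tag{14}$$

Fix a unit vector $x\in F_0$ minimizing $x^\top\Sigma x$, and let $\nu$ be the minimum. By (9) and (14),
$$y^\top(\Sigma+M_x)y\le\big(\nu+o(1+\alpha\eta^2)\big)|y|^2\qquad(y\in\ker P).\tag{15}$$
On the other hand, $\sum_{i\in J}s_i^2h_ih_i^\top\to\Pi'$ and $N(\Pi')\succeq0$. Hence, by (13) and (14),
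$$\begin{aligned}\sum_{i\in J}y_i^\top M_xy_i&=2\alpha(x^\top Ax)\sum_{i\in J}s_i^2n_i+4\alpha\,\tilde x^\top N\Big(\sum_{i\in J}s_i^2h_ih_i^\top\Big)\tilde x\\&\ge c\alpha e-C/\alpha-o(\alpha\eta^2).\end{aligned}$$
By (15), the left-hand side is at most $C+o(\alpha\eta^2)$. Since $\alpha\eta^2\le2\alpha e+2/\alpha$, we conclude that
$$\alpha\eta^2=O(1),\qquad\sum_{i\in J}y_i^\top M_xy_i\ge-o(1).\tag{16}$$

**Step 3: $F_0$ is nearly stationary for the variance.** By (14) and (16), $\alpha N(\tilde x\tilde x^\top)$ is bounded. Thus (15) gives $P^\perp NP^\perp\preceq(C/\alpha)I$. This matrix has rank at most $k$ and trace $\theta\ge-C/\alpha^2$, so its norm is $O(1/\alpha)$.

With (7), we get $\|P^\perp N\|=O(1/\alpha)$, and hence $\|P^\perp M_x\|=O(1)$. As $M_x=M_x\Pi$,
$$|y^\top M_xy'|\le C|y|\,|\Pi y'|\qquad(y\in\ker P,\ y'\in\mathbb R^d).\tag{17}$$
Similarly, (8) and (14) give, for unit vectors $y\in\ker P$ and $x'\in F_0$,
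$$|y^\top\Sigma x'|\le2\alpha\|P^\perp N\|\,|\Pi Ax'|+C/L=o(1).\tag{18}$$

**Step 4: the variance destabilizes every missed direction.** Fix $i\in J$. Let $F=V^\perp\oplus\mathbb Rh_i$ and $\bar F_0=(I-\Pi)F_0\subset V^\perp$. The space $\bar F_0$ eventually has dimension $m$, and its projector $\bar P$ is within $o(1)$ of that of $F_0$.

A rotation of $V$ within $o(1)$ of the identity sends $h_i$ to its limit. It changes $\Lambda_m(F)$ by $o(1)$, because $\|\Sigma\|\le1$. The definition of $\Delta$ thus gives
$$\Lambda_m(F)\ge\Lambda_m(V^\perp)+\Delta_0-o(1)\ge\operatorname{tr}(\bar P\Sigma)+\Delta_0-o(1).$$

Every unit vector $v\in F\cap\bar F_0^\perp$ satisfies $|Pv|=o(1)$, uniformly. Indeed, $v$ is nearly orthogonal to $F_0$, and for $i'\notin J$ we have $v\perp h_{i'}$ and $|x_{i'}-h_{i'}|\to0$. By (18), the first hypothesis of Lemma A.2 therefore holds for $\bar F_0\subset F$ with $a=o(1)$. The lemma then provides a unit vector $v\in F\cap\bar F_0^\perp$ with
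$$v^\top\Sigma v\ge\nu+\Delta_0/m-o(1).$$

Set $y=P^\perp v$ and $t=\langle v,h_i\rangle\in[-1,1]$. By (15) and (16), $y^\top M_xy\le-\Delta_0/m+o(1)$. Also $\Pi(y-ty_i)=o(1)$, so (17) gives
$$y^\top M_xy-t^2\,y_i^\top M_xy_i=(y+ty_i)^\top M_x(y-ty_i)=o(1).$$
Since $t^2\le1$, it follows that $y_i^\top M_xy_i\le-\Delta_0/m+o(1)$. This holds for every $i\in J$ and contradicts (16).

**Step 5: convergence of the iterates.** We use two known results on gradient descent for a $C^2$ function with $\beta$-Lipschitz gradient and step $\gamma<1/\beta$.

- Bounded iterates converge to a critical point if the function is analytic near their closure (Absil et al., 2005).
- The initializations that converge to a critical point whose Hessian has a negative eigenvalue form a null set (Lee et al., 2019).

Let $R_0$ bound $\mathcal R$ on the given set of initializations. Choose a smooth nondecreasing function $\psi$, equal to the identity below $R_0+1$ and constant above $R_0+2$. By coercivity, $\psi\circ\mathcal R$ has a compactly supported gradient, which is therefore $\beta$-Lipschitz for some $\beta$.

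For $\gamma<1/\beta$, the descent lemma keeps the iterates for $\psi\circ\mathcal R$ in the compact set $\{\mathcal R\le R_0\}$. There they coincide with (GD), and $\mathcal R$ is a polynomial. Both results apply. ∎

### A.5 Proof of Proposition 3.4 (coupling condition)

*Point 1.* The space $V^\perp\oplus\mathbb Rh$ has codimension $k-1$, so the top eigenvalue of its compression is at least $\lambda_k$. By interlacing, each subsequent eigenvalue is at least the corresponding one on $V^\perp$.

*Point 2.* Let $g_1,\dots,g_H$ be leading orthonormal eigenvectors of the compression to $V^\perp$, and set $b_i=\Pi\Sigma g_i$. Suppose that $\Lambda_m(V^\perp\oplus\mathbb Rh)=\Lambda_m(V^\perp)$. Then $\operatorname{span}(g_1,\dots,g_m)$ maximizes the trace in the larger space, so it is invariant under that compression. Hence $h\perp b_1,\dots,b_m$.

The minimum defining $\Delta$ is over a compact set. Therefore $\Delta>0$ as soon as
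$$S+\operatorname{span}(b_1,\dots,b_{H-\dim S})=V\qquad\text{for every neutral }S.$$
Given the diagonal blocks of $\Sigma$ on $V\oplus V^\perp$, the $b_i$ are independent linear coordinates of the off-diagonal block. The displayed condition thus holds almost everywhere if there are finitely many neutral subspaces. It also holds almost everywhere if $H\ge2k-1$, since then $H-\dim S\ge k$.

It remains to count neutral subspaces. In case (a) they are spanned by subsets of $\{v_+,v_-\}$, and in case (c) there is only $\{0\}$. In case (b), a neutral line $\mathbb Rh$ with $|h|=1$ satisfies $\langle h,z_j\rangle=\pm\sqrt\rho$ for all $j$, which leaves finitely many choices. Neutral hyperplanes are the complements of neutral lines. This covers $k\le3$.

*Point 3.* A unit vector $v\perp V$ satisfies $v^\top\Sigma v\le\lambda_2+g\langle v,x\rangle^2\le\lambda_1-g|\Pi x|^2$. This gives the bound on $\Delta$.

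Suppose now that $\Pi x=0$. The reflection $I-2xx^\top$ preserves $\Sigma$ and the law of $Y$, and the risk is even. So the risk takes the same value at $U=tx+y$ and $U=tx-y$ for $y\perp x$. At $U=tx$, its gradient is therefore parallel to $x$, and its Hessian is block diagonal on $\mathbb Rx\oplus x^\perp$.

By (6), the quadratic $a\mapsto\mathcal F(axx^\top)$ has a nondegenerate minimum at some $a=1+O(1/L)$. At this point $N=M_x=0$. Formula (10), whose derivation uses only $\|A-P\|\le C/L$, shows that the transverse second derivatives are at least $2(g-C/L)>0$. ∎

### A.6 Examples for case (c), and proofs of Propositions 3.5 and 3.6

*Examples.* For a centered two-component mixture, $k=1$, and the kurtosis of $z$ is $1/(\pi_1\pi_2)-3$. Viewing operators on $V$ as scalars,
$$f(M,M')=B^2\Big(6-\frac1{\pi_1\pi_2}\Big)MM'.\tag{19}$$
So (c) holds exactly when $\pi_1\pi_2>1/6$.

Condition (c) also holds if $|z|$ is constant and no $B$-invariant subspace $\{0\}\ne S\subsetneq V$ has $|\Pi_Sz|$ constant. Indeed, in that case
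$$f(M,\Pi-M)=2\operatorname{tr}(BMB(\Pi-M))+\operatorname{Var}(z^\top Mz).$$
The first term vanishes only if $MB(\Pi-M)=0$, which forces $M$ to be a projector commuting with $B$. So the sum is positive unless $M\in\{0,\Pi\}$. Near these two points, (c) follows from $f(M,\Pi)=2\operatorname{tr}(B^2M)$. Elsewhere it follows by compactness.

*Proof of Proposition 3.5.* Let $M=\Pi-Q$, so that $\operatorname{tr}M=\|P^\perp\Pi\|_F^2$. We have $f(M,M)\le2\operatorname{tr}(BMBM)\le2\operatorname{tr}(B^2M)$. Hence
$$f(\Pi,\Pi)-f(Q,Q)=2f(\Pi,M)-f(M,M)\ge2\operatorname{tr}\big([B^2-\operatorname{Cov}(|z|^2,zz^\top)]M\big)\ge c\operatorname{tr}M.$$
Applying (3) with a projector $P'\succeq\Pi$ gives the first claim. The condition clearly holds when $|z|$ is constant.

For a balanced mixture, let $R=(\mu_i^{\star\top}\Gamma^{-1}\mu_j^\star/K)_{i,j}$. By the Woodbury identity, $(z_i^\top z_j/K)_{i,j}=R(I+R)^{-1}$. Under the stated assumption, the smallest eigenvalue $b$ of this matrix satisfies $b>(K-1)(1-b)$, and $b$ is also the smallest eigenvalue of $B$ on $V$. The diagonal entries lie in $[b,1]$, so $|z_j|^2-\mathbb E|z|^2\le(K-1)(1-b)$. Thus, on $V$,
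$$\operatorname{Cov}(|z|^2,zz^\top)\preceq(K-1)(1-b)B\prec bB\preceq B^2.$$

Finally, if $\pi_1\pi_2<1/6$, then (19) gives $f(P,P)=-c\|P\Pi\|^4$. Apply (3) with $P'\Pi=0$. ∎

*Proof of Proposition 3.6.* With $D=\frac1L\sum_\ell Y_\ell Y_\ell^\top$, the loss on one sequence is
$$|X_1|^2-2Y_1^\top\Sigma DAY_1+Y_1^\top AD\Sigma DAY_1.$$
Its linear and quadratic coefficient tensors in $A$ have Euclidean norms at most $2|Y_1|^2\operatorname{tr}D$ and $|Y_1|^2(\operatorname{tr}D)^2$. Their second moments are $O(d^6)$.

By Chebyshev's inequality, their empirical means are within $1/L$ of their expectations with probability at least $1-Cd^6L^2/n$. On this event, the empirical risk has the form (2) up to an additive constant, with the same type of bounds on $\mathcal E_1$ and $\mathcal E_2$. The proofs of the listed results use no other property of the risk. ∎

## B Proofs of Sections 4 and 5

### B.1 Proof of Proposition 4.1

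The keys determine $PY$, and hence $\Pi PY$. Given $Z=j$,
$$\Pi PY\sim\mathcal N(Qz_j,\,Q-QBQ),\qquad\Pi Y\sim\mathcal N(z_j,\,\Pi-B).$$
The second law is nondegenerate on $V$ and depends only on the shape. The total variation distance between the two is thus at most $C\|\Pi-Q\|=C\|P^\perp\Pi\|^2$. The Bayes rule is a function of $\Pi Y$, and applying it to $\Pi PY$ gives the upper bound.

Given $Z=j$, the vector $PY$ is Gaussian with mean $Pz_j$ and covariance $P-PBP\succeq(1-\|B\|)P$. It is therefore within total variation $C\|P\Pi\|$ of a law that does not depend on $j$. Since the keys are a function of $PY$, the lower bound follows. ∎

### B.2 Proof of Proposition 5.1

Since $\|A\|\le2$, the terms involving $N$ and $M_x$ in Lemma A.1 are $O(\alpha)$. Lemma A.2 therefore applies to $\operatorname{ran}P\subset\mathbb R^d$ with $a=b=C(\alpha+1/L)$. ∎

### B.3 Proof of Theorem 5.2

We have $\Sigma\preceq I-(1-s)\Pi$ and $f(P,P)\le2\rho^2\operatorname{tr}Q^2\le2\rho^2\operatorname{tr}Q$. Hence
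$$\Phi(P)\le H+\zeta\operatorname{tr}Q,\qquad\zeta=2\rho^2\alpha-(1-s)=(1-s)\big(L_c^2/L^2-1\big).$$
Equality holds when $\operatorname{ran}P$ lies in the top eigenspace. It also holds when $\operatorname{ran}P$ is the sum of $V$ and of $H-k$ directions of that eigenspace. Therefore $\max\Phi=H+k\max(\zeta,0)$.

If $L\le(1-\delta)L_c$, then $\zeta\ge2\delta\rho^2\alpha$ and $2\rho^2\alpha\ge1-s$. So $\zeta\ge c\,\delta(1-s)(1+\alpha)$, and (3) bounds $k-\operatorname{tr}Q=\|P^\perp\Pi\|_F^2$ as claimed.

If $L\ge(1+\delta)L_c$, then $\alpha\le C$ and $-\zeta\ge\delta(1-s)/2$. Now (3) bounds $\operatorname{tr}Q=\|P\Pi\|_F^2$. ∎

### B.4 Proof of Proposition 5.3

Write $A=\sum_{i=1}^Ha_ix_ix_i^\top$ with $a_i\ge0$ and orthonormal $x_i$. Order the indices so that $t_i=x_i^\top\Sigma x_i$ is nonincreasing. The computation of Appendix A.1, without the self-attention term, gives the masked risk
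$$\tau+(L-1)\sum_{i=1}^H\Big[-\frac{2a_i}Lt_i+\frac{a_i^2}{L^2}\big(\tau+(L-2)t_i+\beta_i\big)\Big],\qquad\beta_i=\operatorname{Cov}(q_{x_ix_i^\top},q_\Sigma)=O(1).$$

For $d\ge C$, each optimal $a_i$ is positive, so minimizers have rank $H$. After optimizing the $a_i$, the risk equals
$$\tau-(L-1)\big(1+O(1/d)\big)\sum_i\varphi(t_i),\qquad\varphi(t)=\frac{t^2}{\tau+(L-2)t}.$$
Comparing a minimizer with the leading eigenvectors of $\Sigma$ gives $\sum_i[\varphi(\lambda_i)-\varphi(t_i)]\le C\varphi(1)/d$.

The function $\varphi$ is convex, and the partial sums of $\lambda_i-t_i$ are nonnegative by Ky Fan's inequality. Summation by parts yields
$$\sum_i[\varphi(\lambda_i)-\varphi(t_i)]\ge\sum_i\varphi'(t_i)(\lambda_i-t_i)\ge\varphi'(t_H)\sum_i(\lambda_i-t_i).$$
Since $\varphi'(t_H)\ge\varphi(t_H)/t_H\ge\varphi(1)/\chi$, the result follows. ∎
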